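# MEYERS ESTIMATES UNIFORM IN THE ORDER FOR THE FINITE ELEMENT METHOD ON UNSTRUCTURED QUADRILATERAL AND HEXAHEDRAL MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the $hp$ finite element method is stable and quasi-optimal in $W^{1,q}$ for all $q$ in a neighbourhood of 2. Neither the neighbourhood nor the constants depend on the mesh or on the orders of the elements. The result concerns Dirichlet problems for strongly monotone, Lipschitz continuous operators with measurable coefficients, on bounded Lipschitz domains of any dimension. The meshes are conforming and shape-regular and consist of mapped cubes; they may be unstructured and arbitrarily graded. The orders of touching cells must differ by a bounded amount. Parabolic problems discretized in space are covered as well. The main tools are expansions in the eigenvectors of 1D high order problems and a splitting of the finite element space into symmetric functions attached to the mesh faces.

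**Key words.** High order finite element method, Meyers estimate, Ritz projector, measurable coefficients, maximal regularity.

**AMS subject classifications.** 65N30, 65N35, 65N12, 65M60, 42B15.

## 1. Introduction

We prove an estimate outside the energy norm for the high order finite element method (FEM) on unstructured meshes, with constants independent of the order. Let $v\in V$ be the FEM approximation to the solution of
$$-\operatorname{div}\mathbf a(x,\nabla u)=f\ \text{ in }\Omega\subset\mathbb R^N,\qquad u|_{\partial\Omega}=0,$$
where $\Omega$ is a bounded Lipschitz domain, and $\mathbf a$ is measurable in $x$, strongly monotone and Lipschitz in $\nabla u$. The mesh is conforming and shape-regular, its cells are mapped cubes carrying tensor product elements, and the orders of touching cells differ by a bounded amount. Theorem 2.6 gives $\varepsilon>0$ and $C$, independent of the mesh and the orders, such that
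$$\|\nabla(u-v)\|_{L^q}\le C\inf_{w\in V}\|\nabla(u-w)\|_{L^q},\qquad |1/q-1/2|\le\varepsilon .$$
It also gives the parabolic counterpart. Uniform Hölder bounds for $N=2$ follow, as does maximal $L^q$ regularity for linear autonomous problems, for the same $q$.

For the differential equations such estimates are due to Meyers [2] and Gröger [3]. For a fixed order, $W^{1,q}$ stability of the FEM is classical on quasi-uniform meshes [4], [5, §8.6], and was recently proved for $q$ near 2 on locally refined meshes [6]; see [7] for maximal regularity. The constants in these works, and the range of $q$ in [6], depend on the order. For growing order $n$, the Legendre partial sums are uniformly bounded in $L^q$ for $4/3<q<4$ [8]. On a single square, the $W^{1,\infty}$ norm of the Ritz projector grows like $n^{1/2}$ up to logarithms [9]. We have found no earlier order-independent bound with $q\ne2$ for unstructured meshes or for discontinuous coefficients.

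Our starting point is the direct solver of A. Zlotnik and I. Zlotnik [1]. It expands the solution on a box in the eigenvectors of 1D high order problems, and is proposed there as a tool for general elliptic and time-dependent equations. We first prove an $L^q$ multiplier theorem for such expansions on one cube, using the rank two relation between discrete and exact resolvents that also underlies [9]. An unstructured mesh has no tensor product structure. We show, however, that its FEM space splits stably into subspaces, each a copy of a space of symmetric polynomials on one cube. This refines the vertex patch splittings of [10] (see also [11]) and uses multilevel ideas from [12]. Interpolation then gives the global bound, and the devices of Gröger [3] and Kaplan [13] lead to general equations.

For measurable coefficients the restriction to $q$ near 2 is unavoidable [2]. We do not determine the best $\varepsilon$ for smooth coefficients. Simplicial elements, hanging nodes and anisotropic cells are not covered.

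## 2. Estimates

Below, $(\cdot,\cdot)$ is the integral of a product without conjugation. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm, or the $L^q$ norm of an operator defined on $L^2\cap L^q$, and $\|\cdot\|=\|\cdot\|_2$. The constants $c,C>0$ never depend on the orders, the mesh, or the parameters $\zeta$ and $\mu$.

**1.** We begin with the reference element $I=(-1,1)$. In items 1 and 2 we take $3/2\le q\le3$. Let $d(x)=1-|x|$, let $\mathcal P_n$ be the polynomials of degree at most $n$, let $\Pi_n$ be the $L^2$ projector onto them, and let $P_k$ be the Legendre polynomials. For $n,k\ge1$ we use the inequalities of Pollard, Jackson and Markov [8, 14],
$$\|\Pi_n\|_q\le C,\qquad \|\Phi-\Pi_{n-1}\Phi\|_q\le Cn^{-1}\|\Phi'\|_q,\qquad \|p'\|_q\le Cn^2\|p\|_q\quad(p\in\mathcal P_n),\tag{1}$$
and the bounds [15, §7.32]
$$|P_k|\le C\min\{1,k^{-1/2}d^{-1/4}\},\qquad |P_k'|\le C\min\{k^2,k^{1/2}d^{-3/4}\}.\tag{2}$$

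Let $H$ be either $H_0^1(I)$ or $\{v\in H^1(I):v(1)=0\}$, and put $H^{(n)}=H\cap\mathcal P_n$. For $\zeta=re^{\pm3\pi i/8}$, $r>0$, set
$$a(u,v)=(u',v')+\zeta^2(u,v),\qquad D_\zeta u=(\zeta u,u').$$
The real part of $a(u,\bar u)/\zeta$ shows that
$$|a(u,\bar u)|\ge c\|D_\zeta u\|^2.\tag{3}$$

Let $y\in H$ satisfy $a(y,v)=\zeta(f,v)+(g,v')$ for all $v\in H$. The explicit Green function, a product of hyperbolic functions, gives
$$|D_\zeta y(x)|\le|g(x)|+C(1+r)\int_Ie^{-cr|x-x'|}(|f|+|g|)(x')\,dx'.\tag{4}$$
The integral operator in (4) is uniformly bounded in $L^q$. It maps $d^{-s}$, $s\in\{0,\frac14,\frac34\}$, to a function bounded by $Cd^{-s}$.

Let $u\in H^{(n)}$ and $u^\infty\in H$ solve $a(\cdot,v)=\zeta(f,v)$ for all $v$ in $H^{(n)}$ and in $H$, respectively. Put $S_\zeta f=u'$ and $S_\zeta^\infty f=(u^\infty)'$. The Green function also gives $\|S_\zeta^\infty\|_q\le Cr$.

**Lemma 2.1.** *On each of the two rays,*
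$$S_\zeta=\bigl(\mathbf 1_{r\le n^2}\,S^\infty_\zeta+E_\zeta+Z_\zeta\bigr)\Pi_n ,$$
*where $E_\zeta$ is an integral operator and*
$$\int_0^\infty|E_\zeta(x,x')|\,\frac{dr}r\le\mathcal K(x,x'),\qquad\int_0^\infty\|Z_\zeta\|_q\,\frac{dr}r\le C.$$
*The kernel $\mathcal K$ does not depend on $n$ and defines a bounded operator in $L^q(I)$.*

*Proof.* Since $S_\zeta=S_\zeta\Pi_n$, we may take $f\in\mathcal P_n$.

(a) *Small $r$.* Let $\Phi$ be a primitive of $\zeta(\zeta u-f)$. Normalize it by $\int_I\Phi=0$ for the first space $H$ and by $\Phi(-1)=0$ for the second. Then
$$a(u,v)-\zeta(f,v)=(u'-\Phi,v'),\qquad v\in H.$$
Taking $v\in H^{(n)}$ gives $u'=\Pi_{n-1}\Phi$. By (4) and (1),
$$\|D_\zeta(u-u^\infty)\|_q\le C\|\Phi-\Pi_{n-1}\Phi\|_q\le C\frac rn\bigl(\|D_\zeta(u-u^\infty)\|_q+\|f\|_q\bigr).$$
Fix $c_0\in(0,1)$ so small that the first term on the right can be absorbed for $r\le c_0n$. For these $r$ take $E_\zeta=0$ and $Z_\zeta=(S_\zeta-S_\zeta^\infty)\Pi_n$. Then $\|Z_\zeta\|_q\le Cr/n$.

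(b) *Two auxiliary functions.* From now on $r>c_0n$. Put
$$\tau=\min\{r,n^2\},\quad\kappa=r^2/\tau,\quad\delta=(n/\tau)^2,\quad\psi_\ell=\min\{\ell^{-1/4}d^{-1/4},\ \ell^{1/4}d^{-3/4}\}.$$
For $k=n,n+1$ define $z_k\in H_0^1(I)$ by $a(z_k,v)=(P_k,v')=-(P_k',v)$, $v\in H_0^1(I)$. We claim that
$$|D_\zeta z_k|\le C\kappa^{-1/2}\psi_\delta,\qquad|a(z_k,z_k)|\ge c\kappa^{-1}.\tag{5}$$

Applying (4) and (2) to both forms of the right-hand side, we get
$$|D_\zeta z_k|\le C\min\{n^{-1/2}d^{-1/4},\ r^{-1}n^{1/2}d^{-3/4},\ r^{-1}n^2\}.$$
For $r\le n^2$ the first two entries give the first bound in (5). For $r>n^2$ use the last two, together with $\min\{n^2,n^{1/2}d^{-3/4}\}\le n^{3/2}d^{-1/4}$.

For the second bound let $m=\tau/(2n)\in[c_0/2,n/2]$ and $\gamma_l=(1-|l-k|/m)_+$. Take
$$v=\sum_{l\equiv k\ (\mathrm{mod}\ 2)}\gamma_l(P_{l+1}-P_{l-1})\in H_0^1(I),\qquad v'=\sum_{l\equiv k\ (\mathrm{mod}\ 2)}\gamma_l(2l+1)P_l.$$
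Only indices with $k/2\le l\le3k/2$ occur. We have $(P_k,v')=2$ and $\|v'\|^2\le Cmn$. The function $v$ has at most $Cm$ nonzero Legendre coefficients, each at most $2/m$ in modulus, so $\|v\|^2\le C/(mn)$. Hence $\|D_\zeta v\|^2\le C\kappa$, and $2=a(z_k,v)\le C\kappa^{1/2}\|D_\zeta z_k\|$. Finally, $a(z_k,z_k)=(P_k,z_k')$ is the conjugate of $a(z_k,\bar z_k)$, so (3) completes the proof of (5).

(c) *The rank two formula.* Let $p\in\mathcal P_n$ and $y\in H^1(I)$ have the same end values. Suppose that they satisfy $a(\cdot,v)=\zeta(f,v)$ for $v\in\mathcal P_n\cap H_0^1$ and for $v\in H_0^1$, respectively. As in (a), $a(p-y,v)=(\rho,v')$ for $v\in H_0^1$, where $\rho\in\mathcal P_{n+1}$ is orthogonal to $\mathcal P_{n-1}$. Thus $p-y$ is a combination of $z_n$ and $z_{n+1}$. Since $(p',P_k)=0$ and $z_k'$ has the parity of $P_k$,
$$p=y-\sum_{k=n}^{n+1}\frac{(y',P_k)}{a(z_k,z_k)}\,z_k.\tag{6}$$

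For zero end values, $(y',P_k)=a(z_k,y)=\zeta(f,z_k)$. By (5), the map $f\mapsto D_\zeta(p-y)$ then has a kernel bounded by $C\psi_\delta(x)\psi_\delta(x')$. This covers $H=H_0^1$.

For the second space, apply (6) with $f=0$ and $y=\phi^\infty=\sinh\zeta(1-x)/\sinh2\zeta$, and call the resulting polynomial $\phi$. We have
$$|D_\zeta\phi^\infty|\le Cre^{-crd}\le C\min\{r^{1/2}\psi_{1/r},\ \kappa^{1/2}\psi_{1/\tau}\}.$$
By (2),
$$|((\phi^\infty)',P_k)|\le C\min\{1,n^{-1/2}r^{1/4}\}=C(\tau\delta)^{-1/4}.$$
Also $\psi_\delta\le(\tau\delta)^{1/4}\psi_{1/\tau}$, because $\tau\delta\ge1$. So (5) and (6) give $|D_\zeta\phi|\le C\kappa^{1/2}\psi_{1/\tau}$.

Next, $a(\phi,\phi)=a(\phi,\bar\phi)$, because $\phi-\bar\phi$ vanishes at both ends; the same holds for $\phi^\infty$. We have $|v(-1)|^2\le2\|v\|\|v'\|$ for $v\in H$, and $|v(-1)|^2\le2n^2\|v\|^2$ for $v\in\mathcal P_n$. With (3) this yields
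$$|a(\phi,\phi)|\ge c\kappa,\qquad|a(\phi^\infty,\phi^\infty)|\ge cr.$$
The solution $u$ equals the solution with zero end values plus $\zeta(f,\phi)\phi/a(\phi,\phi)$, and similarly for $u^\infty$. Therefore, for either space $H$, the map $f\mapsto D_\zeta(u-u^\infty)$ has a kernel bounded by
$$C\sum_{\ell\in\{\delta,\,1/\tau,\,1/r\}}\psi_\ell(x)\psi_\ell(x').\tag{7}$$

(d) *Summation.* Let $d'=d(x')$ and $\varrho=\min\{d/d',d'/d\}$. Direct calculation gives
$$\sup_\ell\psi_\ell(x)\psi_\ell(x')\le\int_0^\infty\psi_\ell(x)\psi_\ell(x')\frac{d\ell}\ell=(dd')^{-1/2}\varrho^{1/4}\Bigl(4+\ln\frac1\varrho\Bigr).$$
Let $\mathcal K$ be a large multiple of the right-hand side. On each pair of halves of $I$ it is homogeneous of degree $-1$ in $(d,d')$. Such a kernel $k$ is bounded in $L^q$ if $\int_0^\infty k(1,s)s^{-1/q}ds<\infty$ [16, Appendix A], which here means $4/3<q<4$.

For $c_0n<r\le n^2$, take $Z_\zeta=0$ and let $E_\zeta$ be the second component of the kernel found in (c). Here $\ell$ equals $n^2/r^2$ or $1/r$ in (7), so the required bound follows.

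For $r>n^2$, (7) and (4) give $\|\zeta u\|_q\le C\|f\|_q$. Markov's inequality then gives $\|S_\zeta\|_q\le Cn^2/r$, and we take $Z_\zeta=S_\zeta$, $E_\zeta=0$. ∎

**2.** We pass to the cube $I^N$. Let $(\lambda_k,s_k)$ be the eigenpairs of the 1D problem
$$s\in H^{(n)},\qquad(s',v')=\lambda(s,v)\quad\text{for }v\in H^{(n)},$$
with real orthonormal $s_k$. The functions $c_k=\lambda_k^{-1/2}s_k'$ are orthonormal too, and
$$S_\zeta f=\sum_k\frac{\zeta\sqrt{\lambda_k}}{\zeta^2+\lambda_k}(f,s_k)\,c_k.$$
Choose one of the two spaces $H$ for each variable $x_i$. For $\beta\in\{0,1\}^N$, let $e^\beta_{\mathbf k}$ be the product of the factors $s_{k_i}(x_i)$ with $\beta_i=0$ and $c_{k_i}(x_i)$ with $\beta_i=1$. Write $\lambda_{\mathbf k}=(\lambda_{k_1},\dots,\lambda_{k_N})$.

From now on we treat two cases together.

- In the *stationary case*, $\Lambda$ is multiplication by a number $\mu\ge0$.
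- In the *nonstationary case*, functions also depend on $t\in\mathbb R$, and $L^q$ norms and pairings include integration in $t$. Here $\Lambda$ is the Fourier multiplier $\mu|\omega|^{1/2}$, $\mu>0$, where $\omega$ is dual to $t$. Solutions and test functions are of class $H^{1/2}$ in $t$.

**Lemma 2.2.** *1. Let $m(\omega,z)$ be holomorphic in $z\in\{|\arg z_i|<\pi/3,\ i=\overline{1,N}\}$, with $|m|+|\omega\partial_\omega m|\le1$ for $\omega\neq0$. Then for all $\beta,\beta'\in\{0,1\}^N$ the operator*
$$f\mapsto\sum_{\mathbf k}m(-i\partial_t,\lambda_{\mathbf k})\Bigl(\int_{I^N}fe_{\mathbf k}^{\beta'}dx\Bigr)e_{\mathbf k}^\beta$$
*has norm at most $C$ in $L^q(\mathbb R\times I^N)$. The same holds without $t$ and $\omega$.*

*2. Let $D^+w=(\Lambda w,w,\nabla w)$. Suppose that $w$ takes values in the tensor product of the spaces $H^{(n)}$, and that $(D^+w,D^+\chi)=(\Psi,D^+\chi)$ for all such $\chi$. Then $\|D^+w\|_q\le C\|\Psi\|_q$.*

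*Proof.* 1. First let $\beta=(1,\dots,1)$ and $\beta'=0$. In each variable apply Cauchy's formula to $m(z)(\lambda/z)^{1/2}$ on the rays $\arg z=\pm\pi/4$, and put $z=-\zeta^2$. This gives
$$m(\omega,\lambda)=\int b(\omega,\zeta)\prod_{i=1}^N\frac{\zeta_i\sqrt{\lambda_i}}{\zeta_i^2+\lambda_i}\frac{dr_i}{r_i},\qquad|b|+|\omega\partial_\omega b|\le1,$$
where each $\zeta_i$ runs over both rays of item 1. Our operator is therefore
$$\int b(-i\partial_t,\zeta)\,S_{\zeta_1}\otimes\dots\otimes S_{\zeta_N}\prod_i\frac{dr_i}{r_i}.$$
Insert Lemma 2.1 and expand into $3^N$ terms. The factors $\Pi_n$ are bounded by (1). In a given term, let $J_S$, $J_E$, $J_Z$ be the sets of variables carrying $S^\infty$, $E$, $Z$.

Fix $\zeta_i$ for $i\notin J_S$ and integrate over the other $\zeta_i$. The exact eigenfunctions are $\sin\xi(1-x)$, with $\xi$ among the multiples of $\pi/4$. After reflections, we obtain a Fourier multiplier in $t$ and in periodic variables $x_i$, $i\in J_S$. Its symbol is a constant multiple of
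$$\int b(\omega,\zeta)\prod_{i\in J_S}\mathbf 1_{r_i\le n^2}\frac{\zeta_i\xi_i}{\zeta_i^2+\xi_i^2}\frac{dr_i}{r_i}.$$
This symbol stays bounded when any subset of the operators $\omega\partial_\omega$, $\xi_i\partial_{\xi_i}$ is applied to it. By the Marcinkiewicz multiplier theorem and transference [17], the multiplier has norm at most $C$, uniformly in the fixed $\zeta_i$.

Next integrate over $\zeta_i$, $i\in J_E$. By Minkowski's inequality, the $L^q$ norm of the result in the variables other than $x_i$, $i\in J_E$, is dominated through the kernel $C\prod_{i\in J_E}\mathcal K(x_i,x_i')$. This kernel is bounded in $L^q$. The remaining integral, over $\zeta_i$ with $i\in J_Z$, is estimated by the triangle inequality. This proves the claim for the chosen $\beta,\beta'$.

In particular, for $N=1$ and $m=1$, the operator $\sum(\cdot,s_k)c_k$ is bounded. Our range of $q$ is invariant under conjugation, so its transpose $\sum(\cdot,c_k)s_k$ is bounded too. Composing with the transpose in suitable variables, on the left and on the right, gives all $\beta,\beta'$.

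2. Expand $w$ in the functions $e_{\mathbf k}^0$. The entries of the map $\Psi\mapsto D^+w$ are operators as in part 1, with symbols $\eta_i\eta_j/\sum_l\eta_l^2$. Here $\eta=(\eta_0,1,\sqrt{z_1},\dots,\sqrt{z_N})$, and $\eta_0$ is $\mu$ or $\mu|\omega|^{1/2}$. Since $|\sum\eta_l^2|\ge\frac12\sum|\eta_l|^2$, these symbols satisfy the hypothesis up to a factor independent of $\mu$. ∎

**3.** Now let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, and let $\sigma\ge1$. We consider finite meshes of $\overline\Omega$ with cells $T=\Theta_T(\overline I^N)$ and orders $n_T\ge1$, under three conditions.

(M1) $\sigma^{-1}h_T|\xi-\xi'|\le|\Theta_T\xi-\Theta_T\xi'|\le\sigma h_T|\xi-\xi'|$ for some $h_T>0$.

(M2) Two distinct cells are disjoint or meet in a common proper face, on which their parametrizations differ by an isometry of the reference faces. The boundary $\partial\Omega$ is a union of facets, that is, faces of dimension $N-1$.

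(M3) $|n_T-n_{T'}|\le\sigma$ whenever $T\cap T'\ne\emptyset$. For such cells we write $T'\sim T$.

Geometric meshes with linearly growing orders are allowed, provided they are conforming and shape-regular. From now on the constants may depend on $\Omega$ and $\sigma$.

We use the standard consequences of (M1) and (M2). A bounded number of cells meet at any point, and touching cells have comparable $h_T$. Any two cells containing a face $F$ are joined by a chain of cells containing $F$ in which consecutive cells share a facet. If $F\subset\partial\Omega$, then some boundary facet contains $F$.

Write $\hat v_T=v\circ\Theta_T$ and $\|v\|_{s,T}=\|\hat v_T\|_{H^s(I^N)}$ for $s=0,1$. The FEM space is
$$V=\{v\in H_0^1(\Omega):\ \hat v_T\in\mathcal P_{n_T}^{\otimes N}\text{ for all }T\}.$$

Let $F\not\subset\partial\Omega$ be a face of dimension $j\in\{0,\dots,N\}$; we call such faces interior. Put $n_F=\min_{T\supset F}n_T$. Composing with isometries of the cube, we parametrize all cells $T\supset F$ so that $F$ is the image of $\overline I^j\times\{-1\}^{N-j}$ under one and the same map.

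Define $V_F$ as the space of functions that vanish outside these cells and whose pull-backs all equal a single polynomial $w\in\mathcal P_{n_F}^{\otimes N}$. We require $w$ to be symmetric in its last $N-j$ variables and to vanish on the facets not containing $F$. On a common face containing $F$, the transition between two cells permutes these last variables. On all other faces the function is zero. Hence $V_F\subset V$.

**Lemma 2.3.** *There are linear maps $V\ni v\mapsto v_F\in V_F$ such that $v=\sum_Fv_F$ and*
$$\|v_F\|_{s,T}\le C\sum_{T'\sim T}\|v\|_{s,T'},\qquad T\supset F,\quad s=0,1.\tag{8}$$

*Proof.* In steps (a)–(c) all the orders equal $n$.

(a) *A scale of 1D spaces.* Consider the eigenproblem $(s',v')=\lambda(s,v)$ on the whole of $\mathcal P_n$. Let $B_k$ be the span of its eigenfunctions with $\lambda\le4^k$, and let $\pi_k$ be the $L^2$ projector onto $B_k$. These spaces are nested and invariant under $x\mapsto-x$. From $\|v\|_\infty^2\le\|v\|^2+2\|v\|\|v'\|$ we get, for $k\ge0$,
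$$\|v\|_\infty\le C2^{k/2}\|v\|,\qquad\|v\|_4\le C2^{k/4}\|v\|,\qquad v\in B_k.\tag{9}$$
We use the levels $k_0\le k\le k_1=k_0+\lfloor2\log_2n\rfloor$, where $k_0$ is a large absolute constant. By Markov's inequality, $B_{k_1}=\mathcal P_n$.

We claim that there are $\phi_k\in B_k$ with
$$\phi_k(-1)=1,\quad\phi_k(1)=0,\quad\|\pi_l\phi_k\|\le C2^{-k/2-(k-l)/4}\quad(k_0\le l\le k).\tag{10}$$
Let $m=\lceil2^{(k-k_0)/2}\rceil\le n$, and let $T_m$ be the Chebyshev polynomial. Take
$$p(x)=\frac{1-x}2\cdot\frac{1-T_m(-x)}{m^2(1+x)}\in\mathcal P_m.$$
Then $p(-1)=1$, $p(1)=0$ and $0\le p\le\min\{1,2m^{-2}(1+x)^{-1}\}$. Thus $\|p\|\le C/m$ and $\|p\|_{4/3}\le Cm^{-3/2}$, and Markov's inequality gives $\|p'\|\le Cm$.

The remainder $\rho=p-\pi_kp$ satisfies $\|\rho'\|\le\|p'\|$ and $\|\rho\|\le2^{-k}\|p'\|$. So $\|\rho\|_\infty^2\le C2^{-k_0}$ with an absolute constant, and we fix $k_0$ so that $\|\rho\|_\infty\le1/4$. A combination of $\pi_kp$ and its reflection, with bounded coefficients, then has end values $1$ and $0$. This is $\phi_k$. By duality and (9), $\|\pi_lp\|\le C2^{l/4}\|p\|_{4/3}$, which proves (10).

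Put $\Delta_{k_0}=\pi_{k_0}^{\otimes N}$ and $\Delta_k=\pi_k^{\otimes N}-\pi_{k-1}^{\otimes N}$ for $k>k_0$. The eigenfunction expansion gives
$$\|w\|_{H^s(I^N)}^2\asymp\sum_k4^{sk}\|\Delta_kw\|^2,\qquad w\in\mathcal P_n^{\otimes N},\quad s=0,1.\tag{11}$$

(b) *Conforming approximations.* By (9) and (10), the operator
$$v\mapsto v-v(-1)\phi_k(x)-v(1)\phi_k(-x)$$
is uniformly bounded in $L^2$ on $B_k$. For a tensor product of elements of $B_k$ given on a face $F$, and by linearity for their sums $g$, define $\mathcal E_F^kg$ as follows. Apply this operator in each variable along $F$, and multiply by $\phi_k$ in each of the remaining variables.

For an interior face, doing so in all the cells around $F$ gives an element of $V_F$. On one cube, the tensor product of the 1D decompositions reads
$$w=\sum_F\mathcal E_F^k(w|_F),\qquad w\in B_k^{\otimes N}.\tag{12}$$
If $G\supset F$ is a facet, then (9) and (10) imply
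$$\|\mathcal E_F^k(w|_F)\|\le C2^{-k/2}\|w\|_{L^2(G)}\le C\|w\|.\tag{13}$$

For each interior face $F$ fix a cell $T(F)\supset F$. Given $v\in V$, put
$$w_{k,T}=\pi_k^{\otimes N}\hat v_T,\qquad U_k=\sum_{F\text{ interior}}\mathcal E_F^k(w_{k,T(F)}|_F)\in V.$$
Then $U_{k_1}=v$.

Fix a cell $T$, take all norms on its reference cube, and let $d_l=\sum_{T'\sim T}\|\Delta_l\hat v_{T'}\|$. By (12),
$$w_{k,T}-U_k=\sum_{F\subset T}\mathcal E_F^k\bigl(w_{k,T}|_F-w_{k,T(F)}|_F\bigr),$$
where the subtracted term is absent for $F\subset\partial\Omega$. Along a chain of cells, each difference is a sum of boundedly many jumps of $w_k$ across facets containing $F$. On a boundary facet the jump means the trace.

By (9), the $L^2$ norm of such a jump is at most $C\sum_{l\le k}2^{l/2}d_l$. Since $v$ has no jumps, it is also at most $C\sum_{l>k}2^{l/2}d_l$. So (13) gives
$$\|w_{k,T}-U_k\|\le C\min\Bigl\{\sum_{l\le k}2^{(l-k)/2}d_l,\ \sum_{l>k}2^{(l-k)/2}d_l\Bigr\}.$$

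Let $u_{k_0}=U_{k_0}$ and $u_k=U_k-U_{k-1}$ for $k>k_0$. We use Young's inequality for convolutions, with the first sum for $s=0$ and the second for $s=1$. Together with (11) it yields
$$\sum_k4^{sk}\|u_k\|_{0,T}^2\le C\sum_l4^{sl}d_l^2\le C\sum_{T'\sim T}\|v\|_{s,T'}^2.\tag{14}$$

(c) *The splitting.* Each $u_k$ lies in $V$ and is cellwise in $B_k^{\otimes N}$. Put
$$v_F=\sum_kg_k,\qquad g_k=\mathcal E_F^k(u_k|_F).$$
By (12), $\sum_Fv_F=\sum_ku_k=v$.

Let $F$ be a proper face of $T$. Then $\Delta_lg_k=0$ for $l>k$. For $l\le k$, applying (10) in one variable normal to $F$ improves (13) to
$$\|\Delta_lg_k\|\le C2^{-(k-l)/4}\|u_k\|_{0,T}.$$
Now (11), Young's inequality and (14) give (8). For $F=T$, estimate (8) follows from $v_T=v-\sum_{F\subsetneq T}v_F$ on $T$.

Note also that if $v=0$ on $T(G)$ for every interior face $G\subset F$, then $U_k|_F=0$ for all $k$, and so $v_F=0$.

(d) *Variable orders.* For $n\ge1$ define $R_n$ on polynomials as follows. It fixes $P_l$ for $l\le n$. For $l>n$ it replaces $P_l$ by whichever of $P_{n-1},P_n$ has the same parity. This operator preserves end values, commutes with reflection, and satisfies $(R_np)'=\Pi_{n-1}p'$. On polynomials of degree at most $n+\sigma+1$ it is bounded in $L^2$ by $C$.

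Let $\chi_n$ be the continuous cellwise multilinear function equal to 1 at the vertices of cells with $n_T\le n$, and to 0 at the other vertices. Put $v_0=0$ and $v_n=R_n^{\otimes N}(\chi_nv)$ cellwise. The function $v_n$ is continuous and vanishes on $\partial\Omega$. It equals $v$ on cells with $n_T\le n$, and by (M3) it vanishes on cells with $n_T>n+\sigma$.

Hence $v=\sum_nr_n$, where $r_n=v_n-v_{n-1}$ has order at most $n$ in all cells and vanishes on $T$ unless $n_T-\sigma\le n\le n_T$. Moreover,
$$\sum_n\|r_n\|_{s,T}\le C\|v\|_{s,T}.$$
Split each $r_n$ by (a)–(c), choosing as $T(F)$ a cell of order $n_F$. If $n_F<n$, then $n_G<n$ for all interior $G\subset F$, so $(r_n)_F=0$ by the note in (c). Therefore $v_F=\sum_n(r_n)_F$ belongs to $V_F$, and (8) holds. ∎

**4.** We now assemble the local bounds by means of the following fact.

**Lemma 2.4.** *Let $Y$ be a closed subspace of a vector-valued $L^2$ space. Let $Q$ be a self-adjoint operator with range in $Y$ such that $(Qy,\bar y)\ge c_1\|y\|^2$ on $Y$ and $\|Q\|_q\le C_1$ for $|1/q-1/2|\le\varepsilon_1$. Then the orthogonal projector onto $Y$ has norm at most $C_2$ in $L^q$ for $|1/q-1/2|\le\varepsilon_2$. Here $C_2$ and $\varepsilon_2>0$ depend only on $c_1$, $C_1$, $\varepsilon_1$.*

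*Proof.* Since $Q$ vanishes on $Y^\perp$, the projector equals
$$\sum_{k\ge0}C_1^{-1}Q\,(1-C_1^{-1}Q)^k.$$
The $k$th term has norm at most $(1-c_1/C_1)^k$ in $L^2$, and at most $2^k$ in $L^q$ for $|1/q-1/2|=\varepsilon_1$. By the Riesz–Thorin theorem the series converges geometrically for $q$ near 2. ∎

In the stationary case put $\mathcal U=H_0^1(\Omega)$ and $\mathcal V=V$. In the nonstationary case put
$$\mathcal U=H^{1/2}(\mathbb R;L^2(\Omega))\cap L^2(\mathbb R;H_0^1(\Omega)),\qquad\mathcal V=H^{1/2}(\mathbb R;V).$$
Let $Du=(\Lambda u,\nabla u)$. By Poincaré's inequality, $D\mathcal V$ is closed in $L^2$. Let $\mathcal Q$ be the orthogonal projector onto it.

**Theorem 2.5.** *Under (M1)–(M3) there are $\varepsilon_0>0$ and $C$, depending only on $\Omega$ and $\sigma$, such that $\|\mathcal Q\|_q\le C$ for $|1/q-1/2|\le\varepsilon_0$, in both cases and for all $\mu$.*

*Proof.* (a) *A projector for the reference energy.* On the disjoint union of the reference cubes, with the measure $h_T^Nd\xi$, set
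$$\mathcal Du=(\Lambda\hat u_T,\ h_T^{-1}\hat u_T,\ h_T^{-1}\nabla\hat u_T).$$
By (M1), $\|\mathcal Du\|_q\asymp\|Du\|_q+\|u/h\|_q$, where $h|_T=h_T$. Let $\mathcal V_F\subset\mathcal V$ consist of the functions with values in $V_F$, and let $Q_F$ be the orthogonal projector onto $\mathcal D\mathcal V_F$.

Suppose that $v,v^*\in\mathcal V_F$ are generated by the polynomials $w,\chi$. Then
$$(\mathcal Dv,\mathcal Dv^*)=b_F\bigl[(\gamma\Lambda w,\gamma\Lambda\chi)+(w,\chi)+(\nabla w,\nabla\chi)\bigr],$$
where $b_F=\sum_{T\supset F}h_T^{N-2}$ and $\gamma^2=b_F^{-1}\sum_{T\supset F}h_T^N$. Note that $\gamma\asymp h_T$ for $T\supset F$.

So $Q_F\Phi$ is found in two steps. First we solve the problem of Lemma 2.2, part 2, with $\gamma\mu$ in place of $\mu$. The variables along $F$ carry the first space $H$ and the others carry the second. The components of the right-hand side are combinations of those of $\Phi|_T$, $T\supset F$, with coefficients of size $O(\gamma)$. Then we symmetrize the solution in the normal variables. Hence $\|Q_F\|_q\le C$ for $3/2\le q\le3$.

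The operator $Q_F$ involves only the cells containing $F$, and each cell has $3^N$ faces. Thus $Q=\sum_FQ_F$ satisfies the same bound.

The maps of Lemma 2.3 act in $x$ only, so they commute with $\Lambda$. Applying (8) with $s=1$ to $v$ and with $s=0$ to $\Lambda v$, we get $\sum_F\|\mathcal Dv_F\|^2\le C\|\mathcal Dv\|^2$ for $v\in\mathcal V$. Therefore
$$\|\mathcal Dv\|^2=\sum_F(Q_F\mathcal Dv,\overline{\mathcal Dv_F})\le C\,(Q\mathcal Dv,\overline{\mathcal Dv})^{1/2}\|\mathcal Dv\|.$$
Lemma 2.4 applies with $Y=\mathcal D\mathcal V$. It gives a projector $\mathcal R_1:\mathcal U\to\mathcal V$ such that $\|\mathcal D\mathcal R_1u\|_q\le C\|\mathcal Du\|_q$ for $q$ near 2.

(b) *Removing the weight $1/h$.* Let $Ju\in\mathcal V$ be the cellwise multilinear function whose value at each interior vertex is the mean of $u$ over the cells around that vertex. The standard estimates [18], which follow from Poincaré's inequality on patches, are
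$$\|Ju\|_q\le C\|u\|_q,\qquad\|\nabla Ju\|_q+\|(u-Ju)/h\|_q\le C\|\nabla u\|_q.$$
Also $J$ commutes with $\Lambda$. Hence $\mathcal R_2=J+\mathcal R_1(1-J)$ is a projector onto $\mathcal V$, and $\|D\mathcal R_2u\|_q\le C\|Du\|_q$ for $q$ near 2.

(c) *A left inverse of $D$.* Fix an open cube $B\supset\overline\Omega$. Extend $\mathbf F\in L^2$ by zero, and let $g$ solve $(Dg,D\chi)=(\mathbf F,D\chi)$ on $B$ with zero boundary values. Sine expansions, the Marcinkiewicz theorem and Poincaré's inequality give
$$\|Dg\|_q+\|g\|_q\le C\|\mathbf F\|_q.$$
Let $X$ be Stein's extension operator from $B\setminus\overline\Omega$, which is bounded in both $L^q$ and $W^{1,q}$ [16, Ch. VI]. Put
$$\mathcal G\mathbf F=(g-Xg)|_\Omega\in\mathcal U.$$
Then $\|D\mathcal G\mathbf F\|_q\le C\|\mathbf F\|_q$. If $\mathbf F=Du$ with $u\in\mathcal U$, then $g$ is the zero extension of $u$, so $\mathcal G Du=u$.

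(d) The operator $\mathcal E=D\mathcal R_2\mathcal G$ is a projector onto $Y=D\mathcal V$, bounded in $L^q$ for $q$ near 2. By duality so is $\mathcal E^*$. For $y\in Y$ we have $(\mathcal E^*y,\bar y)=\|y\|^2$, and hence $\|\mathcal E^*y\|\ge\|y\|$. It remains to apply Lemma 2.4 to $\mathcal E\mathcal E^*$. ∎

**5.** We turn to the boundary value problems; all data are now real. Let $\mathbf a(\cdot,\xi)$ be measurable in $x$, or in $(t,x)$. Assume that $\mathbf a(\cdot,0)=0$ and, for some $\nu\in(0,1]$ and all $\xi,\xi'\in\mathbb R^N$,
$$(\mathbf a(\cdot,\xi)-\mathbf a(\cdot,\xi'))\cdot(\xi-\xi')\ge\nu|\xi-\xi'|^2,\qquad|\mathbf a(\cdot,\xi)-\mathbf a(\cdot,\xi')|\le\nu^{-1}|\xi-\xi'|.\tag{15}$$
This includes $\mathbf a=A\xi$ with any bounded, uniformly elliptic matrix $A$, symmetric or not.

Let $\mathbb H=1$ in the stationary case. In the nonstationary case let $\mathbb H$ be the Hilbert transform in $t$, with symbol $i\operatorname{sgn}\omega$; then $\Lambda\mathbb H\Lambda=\mu^2\partial_t$. For $\mathbf F=(f_0,\mathbf f)$ we seek $v\in\mathcal V$ such that
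$$(\mathbb H\Lambda v,\Lambda w)+(\mathbf a(\nabla v),\nabla w)=(\mathbf F,Dw),\qquad w\in\mathcal V.\tag{16}$$
This is the FEM for the Dirichlet problem for
$$\mu^2u-\operatorname{div}\mathbf a(\nabla u)=\Lambda f_0-\operatorname{div}\mathbf f\qquad\text{or}\qquad\mu^2\partial_tu-\operatorname{div}\mathbf a(\nabla u)=\Lambda f_0-\operatorname{div}\mathbf f.$$

**Theorem 2.6.** *Assume (M1)–(M3) and (15). There are $\varepsilon>0$ and $C$, depending only on $\Omega$, $\sigma$ and $\nu$, such that the following holds for $|1/q-1/2|\le\varepsilon$, in both cases and for all $\mu$.*

*1. For $\mathbf F\in L^2\cap L^q$, problem (16) has a unique solution. Any two such solutions satisfy*
$$\|D(v_1-v_2)\|_q\le C\|\mathbf F_1-\mathbf F_2\|_q.$$
*In particular, $\|Dv\|_q\le C\|\mathbf F\|_q$.*

*2. Let $u\in\mathcal U$, with $Du\in L^q$, satisfy (16) for all $w\in\mathcal U$. Then its FEM approximation $v$ satisfies*
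$$\|D(u-v)\|_q\le C\inf_{w\in\mathcal V}\|D(u-w)\|_q.$$

*3. In the setting of part 1, let $v^{(0)}=0$ and define $v^{(j+1)}\in\mathcal V$ by the constant coefficient problem*
$$\nu^3(\mathbb H\Lambda v^{(j+1)},\Lambda w)+(\nabla v^{(j+1)},\nabla w)=(\nabla v^{(j)}-\nu^3\mathbf a(\nabla v^{(j)}),\nabla w)+\nu^3(\mathbf F,Dw),\quad w\in\mathcal V.$$
*Then $\|\nabla(v-v^{(j)})\|_q\le\theta^j\|\nabla v\|_q$, where $\theta=\frac12\bigl(1+\sqrt{1-\nu^4}\bigr)<1$.*

*Proof.* First let $\mathbf a(\xi)=\xi$, and denote the map $\mathbf F\mapsto Dv$ by $\mathcal S$. In the stationary case $\mathcal S=\mathcal Q$.

In the nonstationary case, (16) means that $\mathcal Q(BDv-\mathbf F)=0$, where $B=\operatorname{diag}(\mathbb H,1)$. The operator $\mathbb H$ commutes with $\mathcal Q$, and $\mathbb H^2=-1$. Multiplying by the invertible operator $\frac12(1-\mathbb H)$, we obtain the equivalent equation
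$$Dv=\mathcal QB_1Dv+\tfrac12\mathcal Q(1-\mathbb H)\mathbf F,\qquad B_1=\tfrac12\operatorname{diag}(1-\mathbb H,\,1+\mathbb H).$$
Here $\|\mathcal QB_1\|_2\le2^{-1/2}$. By Theorem 2.5, the boundedness of $\mathbb H$ in $L^q$, and interpolation, $\|\mathcal QB_1\|_q\le3/4$ for $q$ near 2. The Neumann series shows that $\mathcal S$ is well defined and bounded for these $q$.

In both cases let $\mathcal S_0$ be the block $\mathbf f\mapsto\nabla v$ of $\mathcal S$, with $f_0=0$. Testing with $w=v$ gives $\|\mathcal S_0\|_2\le1$. Interpolating once more, we find
$$\|\mathcal S_0\|_q\le\exp\bigl(C|1/q-1/2|\bigr)\tag{17}$$
for $q$ near 2, uniformly in $\mu$.

For general $\mathbf a$, multiply (16) by $\nu^3$ and replace $\mu$ by $\nu^{3/2}\mu$ in $D$ and $\mathcal S$. This changes the norms only by factors depending on $\nu$. By (15), the map $\mathbf b(\xi)=\xi-\nu^3\mathbf a(\xi)$ is Lipschitz with constant $k=\sqrt{1-\nu^4}$. The problem becomes
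$$Dv=\mathcal S\bigl(\nu^{3/2}f_0,\ \nu^3\mathbf f+\mathbf b(\nabla v)\bigr).\tag{18}$$
By (17) we can choose $\varepsilon$ so that $k\|\mathcal S_0\|_q\le\theta$. The gradient component of (18) is then a fixed point equation for $\nabla v$, and it is a contraction both in $L^2$ and in $L^2\cap L^q$. This gives existence, uniqueness, part 3, and the estimate of part 1 for the gradients. Substituting back into (18) estimates $\Lambda(v_1-v_2)$.

For part 2, put $\mathbf F_u=(\mathbb H\Lambda u,\mathbf a(\nabla u))$. Then $v$ solves (16) with the data $\mathbf F_u$. Any $w\in\mathcal V$ with $Dw\in L^q$ solves (16) with the data $\mathbf F_w$. By part 1,
$$\|D(v-w)\|_q\le C\|\mathbf F_u-\mathbf F_w\|_q\le C\|D(u-w)\|_q,$$
and the triangle inequality completes the proof. ∎

We close with three consequences, all under the assumptions of Theorem 2.6 and for the exponents $q$ given there.

(1) Let $N=2$ and $q>2$ in the stationary case. Morrey's embedding gives
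$$\|v\|_{C^{0,1-2/q}(\overline\Omega)}\le C\|\mathbf F\|_q,\qquad\|u-v\|_{C^{0,1-2/q}(\overline\Omega)}\le C\inf_{w\in V}\|D(u-w)\|_q.$$
The iteration of part 3 therefore converges in the uniform norm, at a rate independent of the mesh and the orders. On a rectangle with a uniform mesh and a constant order, each of its steps is a problem of the kind solved in [1].

(2) In the nonstationary case let $f_0=0$, and let $\mathbf f=0$ for $t<0$. Since $V$ is finite-dimensional, $v\in H^1(\mathbb R;V)$, and the energy identity on $(-\infty,0)$ gives $v=0$ for $t\le0$. Thus $\|\nabla v\|_q\le C\|\mathbf f\|_q$ holds for the initial-boundary value problem with zero initial data, on any time interval and with the same constant.

(3) Let $\mathbf a=A(x)\xi$ be linear and independent of $t$, and let $f\in L^2\cap L^q$ on $(0,\infty)\times\Omega$. Let $v$ solve
$$(\partial_tv,w)_\Omega+(A\nabla v,\nabla w)_\Omega=(f,w)_\Omega\quad\text{for }w\in V,\qquad v|_{t=0}=0.$$
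Extended by zero, $v$ lies in $H^1(\mathbb R;V)$, and $\Lambda v$ solves (16) with $\mu=1$ and $\mathbf F=(f,0)$. Since $\partial_t=\mathbb H\Lambda^2$, we obtain the maximal regularity estimate $\|\partial_tv\|_q\le C\|f\|_q$, uniformly in the mesh and the orders.
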